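\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\bar{\mathbb{F}}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\dists}{\mathbf{F}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\LA}{\mathsf{LA}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bo}{\mathbf{o}}
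\newcommand{\one}{\mathbf{1}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Robust Ironing with Anonymous Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller of one item faces $n$ independent bidders and knows only the distribution of their $k$-th highest value. Tang and Wang (2026) showed that a second-price auction with a reserve maximizes worst-case revenue among dominant-strategy mechanisms when the consistent i.i.d.\ distribution is regular above its reserve, and that for $k=2$ it always secures a $2-\sqrt2\approx0.586$ fraction of the optimum. We go beyond both results by pooling bids. First, if the consistent i.i.d.\ distribution has finite mean and needs ironing above the reserve only within its top $(k-2)/(n-1)$ quantiles, then Myerson's auction with uniform tie-breaking is exactly robustly optimal. Second, for every observed distribution, a second-price auction that rounds bids down to finitely many levels secures, up to an arbitrarily small loss, a $\sqrt{13/18}>0.849$ fraction of the optimum when $k=2$, and a $\max\{2/3,\,1-1/(k-1)\}$ fraction when $k\ge3$. A reserve price alone cannot match these guarantees. Its worst-case ratio is below $0.616$ for $k=2$ and large $n$, and is at most $k/(2k-1)$ in general.
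\end{abstract}

\section{Introduction}

Records of past auctions usually list what the winner paid and little else. In an ascending or second-price auction this payment is the second-highest value, and in a uniform-price auction of $k-1$ units it is the $k$-th highest. The optimal auction of \citet{myerson} asks for much more, namely a value distribution for each bidder. \citet{tw} proposed a model that fits such records. The seller knows the distribution of one order statistic, and a mechanism is judged by its lowest expected revenue over all product distributions that generate it.

\paragraph{Irregularity in Anonymous Data.}
Exactly one i.i.d.\ distribution is consistent with the data. For $1<k<n$, \citet{tw} identify a robustly optimal mechanism when this distribution is regular above its reserve. The condition can fail for simple data, such as prices that cluster around a low and a high value. Without it, their guarantee for $k=2$ is a $2-\sqrt2$ fraction of the optimal worst-case revenue.

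\paragraph{The Risk of Ironing.}
The classical remedy for irregularity is to treat all bids in an interval as equal. A bidder above the interval then pays extra to avoid a lottery with the bidders inside it. This surcharge depends on how many bidders the interval contains, which one order statistic does not reveal, and \citet{tw} give an example in which ironing lowers the worst-case revenue. We bound how much of the surcharge can be lost. In a range of quantiles that widens with $k$, the auction loses nothing. Elsewhere it keeps enough to achieve a much better ratio than any reserve price.

\subsection{Main Results}

Our mechanisms are \emph{level auctions}. They round each bid down to a fixed set of levels, award the item to a highest rounded bid with uniform tie-breaking, and charge the critical bid. They are anonymous and truthful, and the levels depend only on $n$, $k$ and the observed distribution.

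\begin{theorem}[Informal]
Suppose that the consistent i.i.d.\ distribution has finite mean and that its ironing intervals above the reserve lie within the top $(k-2)/(n-1)$ quantiles. Then Myerson's auction for this distribution, with uniform tie-breaking, is robustly optimal.
\end{theorem}

For $k=2$ the condition is regularity above the reserve, and for $k\ge3$ it is strictly weaker. For instance, no regularity is needed if each bidder accepts the monopoly price with probability at most $(k-2)/(n-1)$. The proof shows that the i.i.d.\ distribution is the worst case for the auction. For $k<n$, this can fail once ironing reaches the quantile $(k+1)/(n+1)$.

\begin{theorem}[Informal]
For every number of bidders and every distribution of the second-highest value, a level auction secures a $\sqrt{13/18}>0.849$ fraction of the optimal worst-case revenue, up to an arbitrarily small loss.
\end{theorem}

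Here we do not design for the i.i.d.\ market. For $n\ge4$, we fit to the data a market in which two bidders are always present and two more are each present with probability $1/2$. The seller runs a discretized Myerson auction for that market, or else posts a price. The main tool is a lower bound on the surcharge that holds for all product distributions and has the best possible constant, $\sqrt7/3$.

The change of mechanism is necessary. With $c_n=\sqrt{(n-1)/(2n)}$, we show that the worst-case ratio of the second-price auction with a reserve lies between $1/(1+c_n)$ and $1/(1+\sqrt7c_n/3)$. The lower bound exceeds $2-\sqrt2$ for every $n$ but tends to it, and the upper bound tends to $0.6159\ldots$. We do not determine the exact ratio.

\begin{theorem}[Informal]
For $k\ge3$ and every distribution of the $k$-th highest value, a level auction secures a $\max\{2/3,\,1-1/(k-1)\}$ fraction of the optimal worst-case revenue, up to an arbitrarily small loss.
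\end{theorem}

Level auctions are therefore asymptotically optimal as $k$ grows, uniformly over $n$ and the data. In contrast, the worst-case ratio of the second-price auction with a reserve tends to $1/2$.

\subsection{Literature Review}

\paragraph{Robust auctions.}
The closest work is \citet{tw}, whose Theorems~5.1 and~5.3 are, to our knowledge, the best previous results for $1<k<n$. They ask for the optimal mechanism without regularity, the tight ratio of the second-price auction, and guarantees for general $k$. We borrow three of their ideas: writing revenue in terms of two-threshold events, equalizing bidders in pairs, and bounding the optimum on a market with few active bidders in terms of posted-price revenue. \citet{bachrach} prove the robust optimality of second-price formats when only means of order statistics are known and values are either i.i.d.\ or arbitrarily correlated. Pooling also appears in the robust auctions of \citet{abb}, where the seller knows the support of the values.

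\paragraph{Simple versus optimal auctions.}
For a known irregular i.i.d.\ distribution, an anonymous price or reserve is a tight $2$-approximation \citep{chms,hartline}. Our negative results use the standard two-point instance from that literature. Auctions with finitely many bid levels were studied by \citet{bns} and \citet{mr}, and our name for them follows the latter.

\paragraph{Sums of independent trials.}
\citet{hoeffding} showed that, for a fixed expected number of successes at most $k-1$, identical trials maximize the probability of at least $k$ successes. Lemma~\ref{lem:tail} is an analogue that fixes the expected number of successful pairs. Its first step is a ratio bound of the kind studied by \citet{samuels}. See \citet{pitman} for a survey, which includes the log-concavity of these distributions.

\section{Preliminaries}

Fix $2\le k\le n$. The bidders have nonnegative values drawn from $\dists=\F_1\times\cdots\times\F_n$, and $v_{(j)}$ is the $j$-th largest value. Let $\Pi_k(\G)$ be the set of product distributions under which $v_{(k)}\sim\G$. We exclude the trivial case $\G=\delta_0$. The benchmark is
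\[
\cR_k(\G):=\sup_{\mathcal M}\inf_{\dists\in\Pi_k(\G)}\Rev(\mathcal M,\dists),
\]
where $\mathcal M$ ranges over randomized mechanisms that are dominant-strategy incentive compatible and ex-post individually rational. Revenues may be infinite. Writing $\opt(\dists):=\sup_{\mathcal M}\Rev(\mathcal M,\dists)$, we have $\cR_k(\G)\le\opt(\dists)$ for every $\dists\in\Pi_k(\G)$.

For $\bx\in[0,1]^n$, let $T_j(\bx)$ be the probability of at least $j$ successes in independent trials with success probabilities $x_i$. We write $e_j$ for the $j$-th elementary symmetric polynomial and $\one$ for the all-ones vector. Given $\dists$, let $\bq(p):=(\P[v_i\ge p])_{i\in[n]}$. Let $\Fb$ be the unique distribution with $\Fb^n\in\Pi_k(\G)$, and let $\bar q(p):=\P_{v\sim\Fb}[v\ge p]$.

\begin{fact}[{\citealp[Lemma~5.1]{tw}}]\label{fact:tw}
For all $\dists\in\Pi_k(\G)$, $j\le k$ and $p\ge0$, we have $T_j(\bq(p))\ge T_j(\bar q(p)\one)$, with equality for $j=k$.
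\end{fact}

\subsection{Mechanisms}

\paragraph{Level Auctions ($\LA$).}
Let $K\subseteq[0,\infty)$ be closed and nonempty, with minimum $p_0$. The auction $\LA(K)$ rejects bids below $p_0$ and rounds every other bid down to $K$. The highest rounded bid wins, ties are resolved by a uniformly random order of the bidders, and the winner pays the infimum of her winning bids. The set $K=[p,\infty)$ gives the second-price auction with reserve $p$, and $K=\{p\}$ gives a posted price. Define
\[
\cL_k(\G):=\sup_{K\text{ finite}}\ \inf_{\dists\in\Pi_k(\G)}\Rev(\LA(K),\dists),\qquad
P:=\sup_{p\ge0}\,p\,T_1(\bar q(p)\one),
\]
and define $\cS_k(\G)$ like $\cL_k(\G)$, but with $K$ ranging over the half-lines $[p,\infty)$. Fact~\ref{fact:tw} gives $\cL_k(\G)\ge P$ and $\cS_k(\G)\ge P$. When proving lower bounds on these quantities, we may therefore assume $P<\infty$.

A \emph{gap} of $K$ is a bounded component $(\ell,u)$ of $[p_0,\infty)\setminus K$. To describe the revenue from a gap, let $\bb\le\ba$ be vectors in $[0,1]^n$. Independently, bidder $i$ is \emph{active} with probability $a_i$ and \emph{high} with probability $b_i$, where every high bidder is active. Let $N$ and $H$ count the active and the high bidders, and set
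\[
\cE(\bb,\ba):=\P[H\ge2]+\E\Bigl[1-\frac1N\,;\,H=1\Bigr].
\]
This is the probability that some high bidder comes after another active bidder in a uniformly random order. It is nondecreasing in $\bb$ and in $\ba$.

\begin{lemma}\label{lem:revenue}
For every product distribution $\dists$,
\[
\Rev(\LA(K),\dists)=p_0\,T_1(\bq(p_0))+\int_KT_2(\bq(t))\dd t+\sum_{\text{gaps }(\ell,u)}(u-\ell)\,\cE(\bq(u),\bq(\ell)).
\]
\end{lemma}

\begin{proof}
As in \citet[Section~4.2]{tw}, the revenue is the integral over $t\ge0$ of the probability that there is a winner and that she would lose by bidding $t$. For $t<p_0$ this is the probability of a sale, and for $t>\sup K$ it is zero. Suppose that $t\in K$ is a limit of larger points of $K$ and is not an atom of any marginal, which excludes only countably many $t\in K$. Then the event is almost surely $\{v_{(2)}\ge t\}$.

For $t$ in a gap $(\ell,u)$, call a bidder active if her value is at least $\ell$ and high if it is at least $u$. The event holds if $H\ge2$ and fails if $H=0$. If $H=1$, it holds exactly when another active bidder precedes the high one.
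\end{proof}

Generate the random order by independent uniform arrival times. When $H\ge1$, the event defining $\cE$ fails exactly when the only high bidder is the first active one. Conditioning on her arrival time $t$ gives
\begin{equation}\label{eq:integral}
\cE(\bb,\ba)=\int_0^1J\bigl(\bb,(1-t)\bb+t\ba\bigr)\dd t,
\qquad J(\bb,\ba):=T_1(\bb)-\sum_ib_i\prod_{l\ne i}(1-a_l).
\end{equation}
Note that $J(\bb,\ba)=\P[H\ge1,\,N\ge2]$.

\paragraph{Myerson's Auction.}
For a distribution $\F$, let $q(p):=\P_{v\sim\F}[v\ge p]$ and $v(x):=\max\{p:q(p)\ge x\}$ for $x\in(0,1]$. The revenue curve is $R(x):=x\,v(x)$, with $R(0):=0$. Let $\bar R$ be its least nondecreasing concave majorant, which may be infinite on $(0,1]$.

If $\F$ has finite mean, it has a monopoly price $p^*$, and we put $q^*:=q(p^*)$. An \emph{ironing interval} is a maximal interval $(b,a)\subseteq(0,q^*)$ on which $R<\bar R$. Concavity of $\bar R$ implies $b>0$, $q(v(a))=a$ and $q(v(b))=b$. Let $K^*$ be $[p^*,\infty)$ with all the corresponding intervals $(v(a),v(b))$ removed. By \emph{Myerson's auction} we mean $\LA(K^*)$, which earns $\opt(\F^n)$ under $\F^n$ \citep{myerson}.

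\subsection{Markets with Random Participation}

Let $\bpi\in[0,1]^n$ satisfy $\pi_1=\pi_2=1$. In the product distribution $\F_{\bpi}$, bidder $i$ is present with probability $\pi_i$. Her value is drawn from $\F$ if she is present and is zero otherwise. The case $\bpi=\one$ is the i.i.d.\ market. Define
\[
h(x):=T_1(x\bpi),\qquad g(x):=T_2(x\bpi)=h(x)-xh'(x).
\]
The polynomial $h$ is concave on $[0,1]$, with $h(1)=1$ and $h'(1)=0$. For $0<b<a\le1$, equation~\eqref{eq:integral} gives
\begin{equation}\label{eq:Epi}
\cE(b\bpi,a\bpi)=h(b)-b\,\frac{h(a)-h(b)}{a-b}=\frac{ab}{a-b}\int_b^a\frac{g(x)}{x^2}\dd x.
\end{equation}

Call $K=\{p_0<\dots<p_L\}$ \emph{admissible} for $\F$ if the quantiles $x_j:=q(p_j)$ satisfy $p_0x_0\ge\dots\ge p_Lx_L>0$. In particular, $x_0>\dots>x_L$. The next lemma is Myerson's theorem in the revenue-curve form of \citet{br}. We include a proof because we allow atoms and heavy tails.

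\begin{lemma}\label{lem:myerson}
For every $\F\ne\delta_0$,
\[
\opt(\F_{\bpi})=\int_0^1\bar R(x)\,|h''(x)|\dd x=\sup_{K\text{ admissible}}\Rev(\LA(K),\F_{\bpi}).
\]
\end{lemma}

\begin{proof}
Take a dense sequence in $\{(q(p),p\,q(p)):p\,q(p)>0\}$. Let $R_m$ be the least nondecreasing concave function above the origin and the first $m$ points. Then $R_m\uparrow\bar R$, and the vertices of $R_m$ form an admissible set $K_m$. Integration by parts, \eqref{eq:Epi} and Lemma~\ref{lem:revenue} give $\int R_m|h''|=\int R_m'h'=\Rev(\LA(K_m),\F_{\bpi})$. By monotone convergence, it remains to show that $\opt(\F_{\bpi})\le\int\bar R\,|h''|$.

Fix a mechanism. Given the other values, bidder $i$'s allocation is a mixture of open or closed threshold rules. By the payment identity, her payment is at most the same mixture of threshold payments. A threshold accepted with probability $x$ under $\F$ yields at most $\pi_i\bar R(x)$. Let $\nu_i$ be the distribution of this $x$, and let $\nu:=\sum_i\pi_i\nu_i$. The revenue is at most $\int\bar R\dd\nu$.

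Draw the value of each present bidder as $v(\cdot)$ of a uniform quantile. Then $\int\min\{x,t\}\dd\nu(x)$ is the probability that the item goes to a present bidder with quantile at most $t$. It is therefore at most $h(t)=\int\min\{x,t\}|h''(x)|\dd x$. Each $R_m$ is a nonnegative combination of the functions $\min\{x,t\}$, so $\int R_m\dd\nu\le\int R_m|h''|$. Let $m\to\infty$.
\end{proof}

\section{Intermediate Order Statistics: Exact Optimality}

We first identify the gaps for which heterogeneity cannot hurt the seller. Throughout the paper, let
\[
y_0:=\frac{k-2}{n-1}.
\]

\begin{theorem}\label{thm:exact}
If every gap $(\ell,u)$ of $K$ satisfies $\bar q(\ell)\le y_0$, then
\[
\min_{\dists\in\Pi_k(\G)}\Rev(\LA(K),\dists)=\Rev(\LA(K),\Fb^n).
\]
In particular, suppose that $\Fb$ has finite mean and that its revenue curve satisfies $R=\bar R$ on $[y_0,q^*]$, a condition that is vacuous when $q^*<y_0$. Then Myerson's auction for $\Fb$ is robustly optimal, and $\cR_k(\G)=\opt(\Fb^n)$.
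\end{theorem}

A half-line has no gaps, so the first statement contains the worst-case characterization of \citet[Theorem~5.1]{tw}. Their optimality result assumes $R=\bar R$ on all of $[0,q^*]$.

\subsection{A Pair-Mean Comparison}

Define the \emph{pair mean} of $\bx\in[0,1]^n$ by
\[
m(\bx):=\sqrt{e_2(\bx)\Big/\tbinom n2}.
\]
It is concave, because for $t\ge0$ the condition $t\le\sqrt{2e_2(\bx)}$ is the convex constraint $\|(\bx,t)\|_2\le e_1(\bx)$.

To \emph{equalize} coordinates $1$ and $2$ of $\bx$, put $\Sigma:=\sum_{l\ge3}x_l$ and replace both by
\[
\bar x:=\sqrt{(\Sigma+x_1)(\Sigma+x_2)}-\Sigma.
\]
The number $\bar x$ lies between $x_1$ and $x_2$, and it is nondecreasing in each of $x_1$, $x_2$ and $\Sigma$. Moreover,
\begin{equation}\label{eq:equalize}
\sigma:=x_1+x_2-2\bar x\ge0,\qquad \bar x^2-x_1x_2=\Sigma\sigma,
\end{equation}
and $\sigma>0$ unless $x_1=x_2$. The second identity shows that equalization preserves $m$.

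\begin{lemma}\label{lem:pair}
For all $\bb\le\ba$, we have $\cE(\bb,\ba)\ge\cE\bigl(m(\bb)\one,m(\ba)\one\bigr)$.
\end{lemma}

\begin{proof}
We first prove the same inequality for $J$. Equalize coordinates $1$ and $2$ in both $\ba$ and $\bb$, and mark the quantities in \eqref{eq:equalize} by subscripts. Since $\Sigma_b\le\Sigma_a$, we still have $\bar b\le\bar a$.

Among bidders $3,\dots,n$, let $\alpha_0$ be the probability that none is active. Let $\alpha_1$ be the probability that exactly one is active and she is high, and let $\alpha_2$ be the probability that some are active and none is high. Conditioning on these bidders gives
\[
J(\bb,\ba)=\text{const}+\alpha_1(a_1+a_2-a_1a_2)+\alpha_2(b_1+b_2-b_1b_2)+\alpha_0(a_1b_2+a_2b_1-b_1b_2).
\]
The outcomes with exactly one active bidder among $3,\dots,n$ show that $\alpha_1\ge\alpha_0\Sigma_b$ and $\alpha_2\ge\alpha_0(\Sigma_a-\Sigma_b)$. By the AM--GM inequality,
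\[
(\Sigma_a+a_1)(\Sigma_b+b_2)+(\Sigma_a+a_2)(\Sigma_b+b_1)\ge2(\Sigma_a+\bar a)(\Sigma_b+\bar b),
\]
that is, $a_1b_2+a_2b_1-2\bar a\bar b\ge-\Sigma_a\sigma_b-\Sigma_b\sigma_a$. By \eqref{eq:equalize}, equalization therefore lowers $J$ by at least
\[
\alpha_1\sigma_a+\alpha_2\sigma_b+\alpha_0(\Sigma_b\sigma_b-\Sigma_a\sigma_b-\Sigma_b\sigma_a)\ge0.
\]

Among pairs $\bb\le\ba$ with prescribed pair means, choose by compactness a minimizer of $J$ with the least $\sum_i(a_i+b_i)$. Both of its vectors are constant, since otherwise equalization would lower this sum. Hence $J(\bb,\ba)\ge J(m(\bb)\one,m(\ba)\one)$.

Apply this bound inside \eqref{eq:integral}. Concavity gives $m((1-t)\bb+t\ba)\ge(1-t)m(\bb)+t\,m(\ba)$, and $J$ is nondecreasing in its second argument. The lemma follows.
\end{proof}

The seller does not observe pair means, but the data bound them from below.

\begin{lemma}\label{lem:tail}
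If $T_k(\bx)\ge T_k(y\one)$, then $m(\bx)\ge\min\{y,y_0\}$.
\end{lemma}

\begin{proof}
The case $k=2$ is trivial, so let $k\ge3$.

\smallskip\noindent\textit{Step 1: a ratio bound.}
Let $S$ count the successes in independent trials with probabilities $x_l$. Write $w_j:=\P[S=j]$ and $\Sigma:=\sum_lx_l$. We claim that
\begin{equation}\label{eq:ratio}
(j+1)\,w_{j+1}\le\Sigma\,w_j\qquad\text{whenever }\Sigma\le j.
\end{equation}
By continuity, assume that all $x_l<1$. Let $S_l$ be the count without trial $l$, and let $D_l:=\P[S_l=j-1]-\P[S_l=j]$. Since $w_j=\P[S_l=j]+x_lD_l$,
\begin{align*}
(j+1)w_{j+1}&=\sum_lx_l\P[S_l=j]=\Sigma w_j-\sum_lx_l^2D_l,\\
jw_j&=\sum_lx_l\P[S_l=j-1]=\Sigma w_j+\sum_lx_l(1-x_l)D_l.
\end{align*}
The second line gives $\sum_lx_l(1-x_l)D_l\ge0$. By the first, we must show that $\sum_lx_l^2D_l\ge0$.

No two trials satisfy $x_l\le x_{l'}$ and $D_l>0>D_{l'}$. Indeed, let $w'$ be the mass function of the count without both, and let $f(s):=(1-s)(w'_{j-1}-w'_j)+s(w'_{j-2}-w'_{j-1})$. Then $D_l=f(x_{l'})$ and $D_{l'}=f(x_l)$. As $f$ is affine, we would have $f(0)<0<f(1)$, contradicting the unimodality of $w'$. Hence some $t\in[0,1)$ satisfies $(x_l-t)D_l\ge0$ for all $l$. Multiplying by $x_l$ and summing gives $(1-t)\sum_lx_l^2D_l\ge t\sum_lx_l(1-x_l)D_l\ge0$, which proves \eqref{eq:ratio}.

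\smallskip\noindent\textit{Step 2: equalization.}
As $T_k(y\one)$ is strictly increasing in $y$, it suffices to show that $z\one$ maximizes $T_k$ on $\{m=z\}$ for every $z\le y_0$. Take a maximizer $\bx$ with the least $e_1(\bx)$. Suppose that $x_1=\max_ix_i>x_2$, and let $s:=e_1(\bx)-x_1$. Then
\[
n(n-1)z^2=\sum_ix_i\bigl(e_1(\bx)-x_i\bigr)\ge e_1(\bx)\,s\ge\frac n{n-1}s^2,
\]
so $\Sigma:=\sum_{l\ge3}x_l\le s\le(n-1)z\le k-2$. With $w$ the mass function of trials $3,\dots,n$,
\[
T_k(\bx)=\text{const}+w_{k-1}(x_1+x_2)+(w_{k-2}-w_{k-1})x_1x_2.
\]
Equalization changes this by $\sigma\bigl(\Sigma w_{k-2}-(\Sigma+1)w_{k-1}\bigr)$. The change is nonnegative by \eqref{eq:ratio} with $j=k-2$, because $\Sigma+1\le k-1$. Equalization also lowers $e_1(\bx)$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Fix $\dists\in\Pi_k(\G)$ and compare the terms of Lemma~\ref{lem:revenue} with their values under $\Fb^n$. The first two are at least as large by Fact~\ref{fact:tw}. For a gap $(\ell,u)$ we have $\bar q(u)\le\bar q(\ell)\le y_0$, so Lemma~\ref{lem:tail} gives $m(\bq(u))\ge\bar q(u)$ and $m(\bq(\ell))\ge\bar q(\ell)$. Lemma~\ref{lem:pair} and the monotonicity of $\cE$ then give $\cE(\bq(u),\bq(\ell))\ge\cE(\bar q(u)\one,\bar q(\ell)\one)$. This proves the first statement.

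If $R=\bar R$ on $[y_0,q^*]$, then every ironing interval $(b,a)$ has $a\le y_0$, so the first statement applies to $K^*$. Myerson's auction thus guarantees $\opt(\Fb^n)$, which is an upper bound on $\cR_k(\G)$.
\end{proof}

\subsection{Discussion}

\paragraph{The Last Order Statistic.}
For $k=n$, the AM--GM inequality gives $m(\bx)\ge(\prod_ix_i)^{1/n}$. Lemma~\ref{lem:tail} then holds with $1$ in place of $y_0$, and the proof above needs no condition on the gaps. This is the case settled by \citet[Theorem~4.1]{tw}.

\paragraph{Sharpness of the Threshold.}
For $k<n$, the threshold $y_0$ is within $3/(n+1)$ of the largest one for which the i.i.d.\ distribution is always the worst case.

\begin{proposition}
Let $2\le k<n$ and $a:=(k+1)/(n+1)$. There is a three-point distribution $\G$ such that $\Fb$ has $q^*=a$ and Myerson's auction for $\Fb$ earns less than $\opt(\Fb^n)$ under some $\dists\in\Pi_k(\G)$.
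\end{proposition}

\begin{proof}
Let $\Fb$ be supported on $\{0,1,t/b\}$, with $\bar q(1)=a$ and $\bar q(t/b)=b$, where $0<b<t<a$. Then $K^*=\{1\}\cup[t/b,\infty)$. Consider product distributions on the same values with $\bq(t/b)=b\one$ and $\bq(1)=\ba:=(a+\varepsilon_1,a+\varepsilon_2,a,\dots,a)$. As $b\to0$, the revenue $T_1(\ba)+(t/b-1)\cE(b\one,\ba)$ tends to a symmetric multi-affine function $\Phi_t(\ba)$. By \eqref{eq:Epi} with $\bpi=\one$, its diagonal is $\Phi_t(x\one)=h(x)+t\,(n-h(x)/x)$.

Moving from $a\one$ to $\ba$ changes a symmetric multi-affine function with diagonal $f$ by
\[
\frac{f'(a)}n(\varepsilon_1+\varepsilon_2)+\frac{f''(a)}{n(n-1)}\varepsilon_1\varepsilon_2.
\]
For $T_k$, we have $f''(a)/f'(a)=\frac{k-1}a-\frac{n-k}{1-a}=-\frac2a$. The distribution therefore stays in $\Pi_k(\G)$ if $\varepsilon_1+\varepsilon_2=\frac{2\varepsilon_1\varepsilon_2}{(n-1)a}$. Fix a small solution with $\varepsilon_1\varepsilon_2<0$.

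For $\Phi_a$, the identities $g=h-xh'$ and $g'=-xh''$ give $f'(a)=h(a)/a$ and $f''(a)=-2g(a)/a^2$. Hence
\[
\Phi_a(\ba)-\Phi_a(a\one)=\frac{2\,(h(a)-g(a))}{n(n-1)a^2}\,\varepsilon_1\varepsilon_2<0.
\]
The revenue decrease persists for $t$ slightly below $a$ and all sufficiently small $b$.
\end{proof}

\section[Second Order Statistic: k=2]{Second Order Statistic: $k=2$}

For $k=2$ we have $y_0=0$, so Theorem~\ref{thm:exact} allows no ironing. We now show that pooling is valuable in this case too.

\begin{theorem}\label{thm:second}
For every $n\ge2$ and every distribution $\G$ on $[0,\infty)$,
\[
\cL_2(\G)\ \ge\ \sqrt{13/18}\;\cR_2(\G).
\]
No regularity, continuity or moment condition on $\G$ is needed.
\end{theorem}

We use the constants
\[
\phi:=\frac{\sqrt7}3\approx0.882,\qquad c_n:=\sqrt{\frac{n-1}{2n}}<\frac1{\sqrt2}.
\]

\subsection{A Sharp Two-Threshold Inequality}

The data determine $T_2(\bq(p))$ at every price. The next lemma bounds the revenue from a gap by the values of $T_2$ at its endpoints.

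\begin{lemma}\label{lem:sharp}
For all $\bb\le\ba$,
\[
\cE(\bb,\ba)\ \ge\ \phi\sqrt{T_2(\ba)\,T_2(\bb)}+(1-\phi)\,T_2(\bb).
\]
\end{lemma}

No larger constant works for all $n$. Take $\bb=\varepsilon\,(1,1,\frac2{n-2},\dots,\frac2{n-2})$ and $\ba=(1,1,b_3,\dots,b_n)$. As $\varepsilon\to0$ and $n\to\infty$, we have $\cE(\bb,\ba)\sim7\varepsilon/3$ and $T_2(\bb)\sim7\varepsilon^2$, while $T_2(\ba)=1$.

\begin{proof}
By continuity, assume $0<b_i\le a_i<1$. Let $o_i:=b_i/(1-b_i)$, $Z:=\prod_i(1-b_i)$ and $e_j:=e_j(\bo)$, so that $\P[H=j]=Ze_j$. Let the random set $S$ contain each $i$ independently with probability $(a_i-b_i)/(1-b_i)$. Put
\[
M_i:=|S\setminus\{i\}|,\qquad z_i:=\E\frac{M_i}{M_i+1},\qquad w_j:=\P[|S|=j],\qquad\tau:=\P[|S|\ge2].
\]
Let $A:=\P[H\ge2]=T_2(\bb)$. Conditioning on the set of high bidders gives
\begin{gather*}
s:=\cE(\bb,\ba)-A=Z\sum_io_iz_i,\\
B:=\P[H=1,N\ge2]=Z\sum_io_i\P[M_i\ge1],\qquad C:=\P[H=0,N\ge2]=Z\tau.
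\end{gather*}
As $T_2(\ba)=A+B+C$, the lemma asserts that $(A+s/\phi)^2\ge A(A+B+C)$, or equivalently,
\begin{equation}\label{eq:goal}
(s/\phi)^2+A\,(2s/\phi-B)\ \ge\ AC.
\end{equation}
We bound the two terms on the left separately.

\smallskip\noindent\textit{Step 1: $(s/\phi)^2\ge\P[H=2]\,C$.}
Let $z:=\E\frac{|S|}{|S|+1}$ and $d_i:=z-z_i=\E\bigl[\frac1{|S|(|S|+1)};\,i\in S\bigr]$. For an independent copy $S'$ of $S$, we have $z^2-\|\mathbf d\|^2=\E f(S,S')$. Here $f=0$ if either set is empty, and otherwise
\[
f(S,S')=\frac1{(|S|+1)(|S'|+1)}\Bigl(|S||S'|-\frac{|S\cap S'|}{|S||S'|}\Bigr).
\]
If both sets have at least two elements, then $f\ge\frac49-\frac1{18}=\frac7{18}$. If $|S|=1$ and $|S'|=j\ge1$, then $f$ equals $\frac{j-1}{2j}$, plus $\frac1{2j(j+1)}$ when $S\not\subseteq S'$. Moving the element of $S$ into $S'$ preserves the probability of the pair, so
\[
w_1w_j\ \ge\ \P\bigl[|S|=1,\ |S'|=j,\ S\not\subseteq S'\bigr]=(j+1)\,w_0w_{j+1}.
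\]
Consequently,
\begin{align*}
z^2-\|\mathbf d\|^2
&\ge\tfrac7{18}\tau^2+\tfrac12w_0w_2+\sum_{j\ge2}\Bigl(\tfrac{j-1}jw_1w_j+\tfrac1jw_0w_{j+1}\Bigr)\\
&\ge\tfrac7{18}\tau^2+\tfrac12w_0w_2+\tfrac12\sum_{j\ge2}(w_1w_j+w_0w_{j+1})
=\tfrac7{18}\tau^2+\tfrac12\tau(1-\tau)\ge\tfrac7{18}\tau.
\end{align*}
In particular $z\ge\|\mathbf d\|$, and clearly $e_1\ge\|\bo\|$. By the Cauchy--Schwarz inequality,
\[
\sum_io_iz_i\ge ze_1-\|\bo\|\|\mathbf d\|\ge\sqrt{(e_1^2-\|\bo\|^2)(z^2-\|\mathbf d\|^2)}\ge\sqrt{\tfrac79e_2\tau}.
\]
The middle inequality holds because the squares of its sides differ by $(e_1\|\mathbf d\|-z\|\bo\|)^2$. Thus $(s/\phi)^2\ge Z^2e_2\tau$, as claimed.

\smallskip\noindent\textit{Step 2: $A\,(2s/\phi-B)\ge\P[H\ge3]\,C$.}
Let $\chi(0):=0$ and $\chi(j):=\frac{2j}{\phi(j+1)}-1$ for $j\ge1$. Then $2s/\phi-B=Z\,\E\sum_io_i\chi(M_i)$. Since $1/\phi>9/8$, we have $\chi(1)\ge\frac18$ and $\chi(j)\ge\frac12$ for $j\ge2$.

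Suppose that $|S|\ge2$, say $1,2\in S$. Put $t:=o_1+o_2$, $e'_j:=e_j(o_3,\dots,o_n)$ and $\rho:=e'_1$. Then $\sum_io_i\chi(M_i)\ge t/8+\rho/2$. We have $e_2=o_1o_2+t\rho+e'_2$, as well as $t^2\ge4o_1o_2$, $\rho^2\ge2e'_2$ and $\rho e'_2\ge3e'_3$. Therefore
\[
\Bigl(\frac t8+\frac\rho2\Bigr)e_2\ \ge\ \frac{\rho\,o_1o_2}2+\frac{t^2\rho}8+\frac{t\rho^2}2+\frac{\rho e'_2}2\ \ge\ \rho\,o_1o_2+te'_2+e'_3=e_3.
\]
Since $\chi\ge0$, it follows that $2s/\phi-B\ge(e_3/e_2)\,C$. By Newton's inequalities, $e_{j+1}\le(e_3/e_2)e_j$ for $j\ge2$, so $\P[H\ge3]\le(e_3/e_2)A$. This proves the claim.

Adding the two steps gives \eqref{eq:goal}.
\end{proof}

We also need a bound on the probability of a sale. It sharpens the scalar inequality of \citet[Lemma~5.3]{tw}.

\begin{lemma}\label{lem:sale}
Let $y\in[0,1]$ and $\gamma:=\sqrt{T_2(y\one)}$. Then $T_1(y\one)\ge\gamma^2+\gamma(1-\gamma)/c_n$.
\end{lemma}

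\begin{proof}
Let $\lambda:=nc_n=\sqrt{n(n-1)/2}$ and $\mu:=n-1-\lambda\ge0$. The inequality $3\mu\le n-2$ is equivalent to $n^2-n\ge2$, and so it holds. Hence
\[
\gamma^2=\int_0^y2\lambda^2t(1-t)^{n-2}\dd t\le\int_0^y\frac{2\lambda^2t}{(1+\mu t)^3}\dd t=\Bigl(\frac{\lambda y}{1+\mu y}\Bigr)^2.
\]
This rearranges to $\gamma\,(1+(n-1)y)\le\lambda y(1+\gamma)$. Therefore
\[
T_1(y\one)-\gamma^2=\frac{ny}{1+(n-1)y}\,(1-\gamma^2)\ge\frac n\lambda\,\gamma(1-\gamma).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:second}}

\begin{proof}
For any participation vector $\bpi$, the function $g$ is an increasing bijection of $[0,1]$. The equation $g(1-\F(v))=1-\G(v)$ therefore defines a distribution $\F$ with $\F_{\bpi}\in\Pi_2(\G)$. By Lemma~\ref{lem:myerson}, it suffices to choose $\bpi$ so that every set $K=\{p_0<\dots<p_L\}$ admissible for $\F$ satisfies
\[
U:=\Rev(\LA(K),\F_{\bpi})\le(1+\theta)\,\cL_2(\G),\qquad\text{where }\theta:=\sqrt{18/13}-1\in(0.176,0.177).
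\]
Let $\gamma:=\sqrt g$. Every $\dists\in\Pi_2(\G)$ has $T_2(\bq(p_j))=\gamma(x_j)^2$, where $x_j$ is the quantile of $p_j$ under $\F$.

If $n\le3$, take $\bpi=(1,1)$ or $(1,1,0)$. Then $\gamma(x)=x$, $h(x)=x^2+2x(1-x)$ and $\cE(b\bpi,a\bpi)=ab$. Fix $\dists\in\Pi_2(\G)$. Since $1/c_n\ge\sqrt3$, Fact~\ref{fact:tw} and Lemma~\ref{lem:sale} show that the item is sold with probability at least $\frac{\sqrt3}2h(x_0)$. By Lemma~\ref{lem:sharp}, each gap yields at least $\phi$ times its revenue under $\F_{\bpi}$. Both factors exceed $\sqrt{13/18}$, which settles this case.

From now on let $n\ge4$ and $\bpi=(1,1,\frac12,\frac12,0,\dots,0)$. Then
\[
h(x)=1-(1-x)^2\bigl(1-\tfrac x2\bigr)^2,\qquad\gamma(x)=x\,r(x),\qquad r(x):=\tfrac12\sqrt{1+3(2-x)^2}.
\]
With $y:=1-x$, direct expansion gives
\begin{equation}\label{eq:homog}
\frac{h(x)}x=3y^3+\tfrac{23}4xy^2+4x^2y+x^3,\qquad r(x)^2=\tfrac{13}4y^2+\tfrac72xy+x^2.
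\end{equation}
In particular, $\max\{1,\,1.8(1-x)\}\le r(x)\le2-x$ on $[0,1]$. Define
\[
\beta(x):=\sqrt2\,\gamma(x)-(\sqrt2-1)\gamma(x)^2,\qquad
\underline\cE(b,a):=\phi\,\gamma(a)\gamma(b)+(1-\phi)\gamma(b)^2.
\]
With $\Delta_j:=p_{j+1}-p_j$, let
\[
W:=\sum_{j<L}\Delta_j\,\underline\cE(x_{j+1},x_j),\qquad
X:=\sum_{j<L}\Delta_j\,\cE(x_{j+1}\bpi,x_j\bpi)-W,
\]
so that $U=p_0h(x_0)+W+X$. By Fact~\ref{fact:tw} and Lemmas~\ref{lem:sharp} and~\ref{lem:sale}, the auction $\LA(K)$ earns at least $p_0\beta(x_0)+W$ under every $\dists\in\Pi_2(\G)$. Lemma~\ref{lem:sale} also gives $p_j\beta(x_j)\le P$ for all $j$. Hence
\[
V:=\max\{p_0\beta(x_0)+W,\ P\}\le\cL_2(\G),
\]
and we show that $U\le(1+\theta)V$.

\smallskip\noindent\textit{Step 1: the loss from one gap.}
Let $0<b<a\le1$, $d:=a-b$ and $Y:=1+3(2-a)(2-b)$. The average of $4r^2$ over $[b,a]$ is $Y+d^2$, and $(4r(a)r(b))^2=Y^2+3d^2$. As $Y\le4r(a)r(b)\le13$, we get $4r(a)r(b)\ge Y+\frac3{26}d^2$. By \eqref{eq:Epi} and $r(b)\ge1.8\,d$,
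\[
\cE(b\bpi,a\bpi)-\gamma(a)\gamma(b)=\frac{ab}4\bigl(Y+d^2-4r(a)r(b)\bigr)\le\frac{23}{104}\,abd^2\le0.124\,\gamma(b)\,ad.
\]
Since also $1-\phi\le0.124$, we obtain
\begin{equation}\label{eq:onegap}
\cE(b\bpi,a\bpi)-\underline\cE(b,a)\le0.124\,\gamma(b)\bigl(a(a-b)+\gamma(a)-\gamma(b)\bigr).
\end{equation}

\smallskip\noindent\textit{Step 2: $X\le W/3$ and $X\le\theta x_0V$.}
As $a(a-b)\le a\le\gamma(a)$, the right side of \eqref{eq:onegap} is at most $0.248\,\gamma(a)\gamma(b)\le\underline\cE(b,a)/3$. This gives the first bound.

For the second, admissibility gives $p_j\ge p_jx_j\ge p_{j+1}x_{j+1}$, so $\Delta_j\le p_{j+1}(1-x_{j+1})$. From $\gamma(x)\le2x$ we get $\beta(x)\ge\sqrt2\,\gamma(x)(1-x)$. Hence $\Delta_j\gamma(x_{j+1})\le p_{j+1}\beta(x_{j+1})/\sqrt2\le P/\sqrt2$. Multiply \eqref{eq:onegap} by $\Delta_j$, bound the factor $a$ by $x_0$, and sum over the gaps. The sum telescopes to
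\[
X\le\frac{0.124}{\sqrt2}\,P\,\bigl(x_0^2+\gamma(x_0)\bigr)\le0.124\sqrt2\,x_0P\le\theta x_0V,
\]
where we used $x_0+r(x_0)\le2$.

\smallskip\noindent\textit{Step 3: the loss at the reserve.}
We claim that, for $0<x\le1$,
\begin{equation}\label{eq:reserve}
h(x)\le\bigl(1+\eta(x)\bigr)\beta(x),\qquad\text{where }\eta(x):=\theta\,\frac{2-2x}{2-x}.
\end{equation}
Let $y:=1-x$ and $\hat r:=\frac{\sqrt{13}}2y+x$. By \eqref{eq:homog}, $\hat r^2-r^2=(\sqrt{13}-\frac72)xy$. As $\hat r+r\ge2$, this gives $r\ge\hat r-0.053\,xy$. Using $x+y=1$, we find
\begin{align*}
\frac{\beta(x)}x&\ge\sqrt2\,\bigl(\hat r\,(x+y)^2-0.053\,xy(x+y)\bigr)-(\sqrt2-1)\,x\bigl(\tfrac{13}4y^2+\tfrac72xy+x^2\bigr)\\
&\ge\sqrt{13/2}\;y^3+5.09\,xy^2+3.85\,x^2y+x^3=:Q.
\end{align*}
Let $\zeta:=3-\sqrt{13/2}=\theta\sqrt{13/2}<0.46$. By \eqref{eq:homog},
\begin{align*}
\Bigl(y+\frac x2\Bigr)\Bigl(\frac{h(x)}x-Q\Bigr)
&=y\Bigl(y+\frac x2\Bigr)\bigl(\zeta y^2+0.66\,xy+0.15\,x^2\bigr)\\
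&\le y\,\bigl(\zeta y^3+0.89\,xy^2+0.48\,x^2y+0.075\,x^3\bigr)\le\theta\,y\,Q.
\end{align*}
Both inequalities hold coefficient by coefficient. Since $\eta(x)=\theta y/(y+x/2)$, this proves \eqref{eq:reserve}.

\smallskip\noindent\textit{Step 4: combining the losses.}
Let $\eta:=\eta(x_0)$. Since $\frac16\le\theta\le\frac13$, we have $0\le1-3\eta\le1/(2-x_0)$. Steps~2 and~3 give
\[
U\le(1+\eta)(V-W)+W+X\le(1+\eta)V+(1-3\eta)X\le\Bigl(1+\eta+\frac{\theta x_0}{2-x_0}\Bigr)V=(1+\theta)V.\qedhere
\]
\end{proof}

The proof describes the mechanism. The seller computes $\F$ from $\G$ and takes as levels the vertices of a fine polygonal approximation of $\bar R$. For $n\ge4$, she runs the level auction if $p_0\beta(x_0)+W\ge P$ and posts a price otherwise. As the comparison is with $\opt(\F_{\bpi})$, the guarantee also holds against the weakly larger benchmark $\inf_{\dists\in\Pi_2(\G)}\opt(\dists)$.

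\subsection{Limits of the Second-Price Auction}

Let $\rho_{n,k}$ be the infimum of $\cS_k(\G)/\cR_k(\G)$ over all $\G$ with $0<\cR_k(\G)<\infty$.

\begin{proposition}\label{prop:spa}
For all $2\le k\le n$,
\[
\frac1{1+c_n}\le\rho_{n,2}\le\frac1{1+\phi c_n},\qquad\frac12\le\rho_{n,k}\le\frac k{2k-1}.
\]
In particular, $\inf_n\rho_{n,2}\le1/(1+\sqrt{7/18})<0.616$.
\end{proposition}

\begin{proof}
For the first lower bound we follow \citet{tw} and use $\bpi=(1,1,0,\dots,0)$, with $\F$ fitted to $\G$ as above. By Lemma~\ref{lem:sale} and the convexity of $t\mapsto1/t$, a price $p$ with quantile $x$ under $\F$ satisfies
\[
px\le\frac P{x+(1-x)/c_n}\le P\,\bigl(x+c_n(1-x)\bigr).
\]
The same affine function bounds $\bar R$. As $|h''|=2$, Lemma~\ref{lem:myerson} gives $\cR_2(\G)\le(1+c_n)P\le(1+c_n)\cS_2(\G)$.

The bound $1/2$ is the classical i.i.d.\ guarantee. For $\bpi=\one$ we have $h(x)\ge nx/(1+nx)$. Hence $\Fb$ satisfies $\bar R(x)\le P\,(x+1/n)$, and Lemma~\ref{lem:myerson} gives $\opt(\Fb^n)\le2P$.

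For the upper bounds, let $\Fb$ take a large value $u$ with probability $b:=1/(nu)$ and the value $1$ otherwise. Under $\Fb^n$, a reserve above $1$ earns at most $u\,T_1(b\one)\le1$, and any other reserve earns at most $1+u\,T_2(b\one)$. Thus $\cS_k(\G)\le1+o(1)$ as $u\to\infty$.

Under every $\dists\in\Pi_k(\G)$, at least $k$ values are at least $1$ almost surely. So $\LA(\{1,u\})$ earns $1+(u-1)\cE(\bq(u),\bq(1))$, and Fact~\ref{fact:tw} gives
\[
\cE(\bq(u),\bq(1))\ge\Bigl(1-\frac1k\Bigr)T_1(b\one)\sim\frac{1-1/k}u.
\]
For $k=2$, Lemma~\ref{lem:sharp} also gives $\cE(\bq(u),\bq(1))\ge\phi\sqrt{T_2(b\one)}\sim\phi c_n/u$. Let $u\to\infty$.
\end{proof}

\section[General Order Statistics: k at least 3]{General Order Statistics: $k\ge3$}

For larger $k$, the consistent i.i.d.\ market is itself a good benchmark. The gaps beyond the quantile $y_0$ may lose revenue, but we show that their total loss is a small multiple of $P$.

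\begin{theorem}\label{thm:general}
Let $3\le k\le n$ and $\theta_k:=\min\bigl\{\frac12,\frac{1-e^{-(k-2)}}{k-2}\bigr\}$. For every distribution $\G$ on $[0,\infty)$,
\[
\cL_k(\G)\ \ge\ \frac{\opt(\Fb^n)}{1+\theta_k}\ \ge\ \max\Bigl\{\frac23,\ 1-\frac1{k-1}\Bigr\}\,\cR_k(\G).
\]
\end{theorem}

\begin{proof}
Only the first inequality needs proof. Take $\bpi=\one$. By \eqref{eq:Epi}, $\cE(b\one,a\one)=h(b)(1-\omega(b,a))$, where
\[
\omega(b,a):=\frac{\sum_{i=0}^{n-1}(1-a)^{n-1-i}(1-b)^i}{\sum_{i=0}^{n-1}(1-b)^i}.
\]
This is a weighted average of numbers that are nondecreasing in $i$, and raising $b$ shifts weight toward smaller $i$. Hence $\omega$ is nonincreasing in both arguments. In particular, $\psi(x):=\omega(x,x)=1-g(x)/h(x)$ is nonincreasing, and
\begin{equation}\label{eq:iid}
\cE(b\one,a\one)\le h(b)\bigl(1-\psi(a)\bigr)\qquad\text{for }b\le a.
\end{equation}

Fix a set $K$ admissible for $\Fb$ and a distribution $\dists\in\Pi_k(\G)$. For a gap $(\ell,u)$, write $a:=\bar q(\ell)$, $b:=\bar q(u)$ and $\cE_\dists:=\cE(\bq(u),\bq(\ell))$. Suppose that a nonincreasing function $\Theta:(0,1]\to[0,\vartheta]$ satisfies
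\begin{equation}\label{eq:potential}
\cE(b\one,a\one)-\cE_\dists\le h(b)\bigl(\Theta(b)-\Theta(a)\bigr)
\end{equation}
at every gap. Since $(u-\ell)h(b)\le P$, the losses telescope, and Lemma~\ref{lem:revenue} and Fact~\ref{fact:tw} give
\[
\Rev(\LA(K),\Fb^n)\le\Rev(\LA(K),\dists)+\vartheta P.
\]
Take the infimum over $\dists$ and then the supremum over $K$. Lemma~\ref{lem:myerson} yields $\opt(\Fb^n)\le(1+\vartheta)\cL_k(\G)$. We give two choices of $\Theta$, neither of which depends on $K$ or $\dists$.

\smallskip\noindent\textit{First choice.}
Let $\Theta(x):=\omega(0,y_0)$ for $x\le y_0$ and $\Theta(x):=\psi(x)$ for $x>y_0$. This function is nonnegative and nonincreasing, and
\[
\omega(0,y_0)=\int_0^1(1-ty_0)^{n-1}\dd t\le\int_0^1e^{-(k-2)t}\dd t=\frac{1-e^{-(k-2)}}{k-2}.
\]
If $a\le y_0$, Lemmas~\ref{lem:pair} and~\ref{lem:tail} give $\cE_\dists\ge\cE(b\one,a\one)$, which is \eqref{eq:potential}. If $b\le y_0<a$, they give $\cE_\dists\ge\cE(b\one,y_0\one)\ge h(b)(1-\Theta(b))$. If $b>y_0$, Fact~\ref{fact:tw} gives $\cE_\dists\ge g(b)=h(b)(1-\Theta(b))$. In the last two cases $\Theta(a)=\psi(a)$, so \eqref{eq:potential} follows from \eqref{eq:iid}.

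\smallskip\noindent\textit{Second choice.}
Let $\gamma:=\sqrt g$. The ratio $g'/(h^2)'=\frac{(n-1)x}{2(1-x)h(x)}$ is nondecreasing on $(0,1)$ and tends to $c_n^2$ at zero. As $g(0)=h(0)=0$, it follows that $\gamma/h$ is nondecreasing and at least $c_n$. Also $\phi c_n\ge\sqrt{7/27}>\frac12$, because $n\ge3$. Therefore
\[
\Theta:=\psi-\frac{1-\gamma}2=\frac12-\gamma\Bigl(\frac\gamma h-\frac12\Bigr)
\]
is nonincreasing, is at most $\frac12$, and vanishes at $1$. Lemma~\ref{lem:sharp} and Fact~\ref{fact:tw} give
\[
\cE_\dists\ge g(b)+\phi\,\gamma(b)\bigl(\gamma(a)-\gamma(b)\bigr)\ge h(b)\Bigl(1-\psi(b)+\frac{\gamma(a)-\gamma(b)}2\Bigr).
\]
Subtracting this from \eqref{eq:iid} proves \eqref{eq:potential}.
\end{proof}

\section{Conclusion and Open Questions}

Ironing remains useful when the seller observes only one anonymous order statistic. It is exactly robust in the top $(k-2)/(n-1)$ quantiles, and it gives approximation ratios that reserve prices cannot reach. Several questions remain.

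\begin{itemize}
\item What is the robustly optimal mechanism when ironing extends beyond $y_0$? A first step is to find the largest quantile up to which the i.i.d.\ distribution is always the worst case. For $k<n$, it lies between $(k-2)/(n-1)$ and $(k+1)/(n+1)$.

\item What is the exact ratio of level auctions? Lemma~\ref{lem:sharp} is sharp, but we do not claim that Theorems~\ref{thm:second} and~\ref{thm:general} are. Benchmark markets with more occasional bidders may raise the constant for $k=2$.

\item For the second-price auction with a reserve, $\inf_n\rho_{n,2}$ lies between $2-\sqrt2\approx0.586$ and $1/(1+\sqrt{7/18})\approx0.616$. Its exact value is open.
\end{itemize}

\end{document}
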